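\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{crllr}[thrm]{Corollary}
\newtheorem{rmrk}[thrm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Likelihood ratio bounds free of the sample size]{Sample-Size-Free Likelihood Ratio Bounds and Segmentation for Exponential Families with Bounded Integer Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the maximized log-likelihood ratio $W_n$ of $n$ i.i.d.\ observations from an exponential family whose sufficient statistic takes finitely many values in $\Z^d$. Log-linear, Ising and exponential random graph models are of this kind. If these values lie in a $d$-dimensional lattice polytope of volume $\Delta/d!$, we prove that
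$\Pb_\theta(W_n\ge x)\le \Delta\,(e+ex/d)^d e^{-x}$
for every $n$, every $\theta\in\R^d$ and every $x\ge0$. The power of $\Delta$ cannot be lowered below $1-2/d$. For statistics in $\{0,\dots,M\}^d$ with $d\ge3$, the largest possible value of $\E W_n$ is of order $d\log(1+M\min(n,d))$. For $n\ge d$, the order $d\log d$ is already reached by Ising models on some graphs of bounded degree. A second bound covers independent observations that are not identically distributed, such as logistic regression with bounded integer covariates. For families with bounded integer statistics, we deduce an explicit segmentation penalty and an oracle inequality in Hellinger loss, with no compactness assumption and no minimal segment length.
\end{abstract}

\maketitle

\section{Introduction}

To choose the penalty in a likelihood criterion, one must know how much likelihood can be gained by fitting noise. We take up this question in the multiple change-point model
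\[
Y_t\sim \mathcal G(\theta_t)=s(t),\qquad 1\le t\le n,
\]
where the observations are independent and $\theta_t\in\R^d$ is piecewise constant. The distribution $\mathcal G(\theta)$ has density
\[
g_\theta(y)=h_0(y)\exp[\theta\cdot T(y)-A(\theta)],
\]
with sufficient statistic $T$ and log-partition function $A$. On a stretch of $n$ observations that share a parameter $\theta$, the gain is
\begin{equation}\label{defW}
W_n=\sup_{\theta'}\sum_{t=1}^n\log\frac{g_{\theta'}(Y_t)}{g_\theta(Y_t)} .
\end{equation}
For a minimal family and a fixed $\theta$, Wilks' theorem \cite{Wilks} says that $2W_n$ converges in law to $\chi^2_d$. Segmentation needs a bound that holds for all $n$ and all $\theta$, since segments may be short and some outcomes very rare.

Cleynen and Lebarbier \cite{CL} extended the Gaussian penalties of \cite{BM,Leb} to multiparameter exponential families by working with the log-partition function. They confine the parameters to a compact set and require segments of length at least of order $\log^2 n$. Their constants depend on the conditioning of $\nabla^2A$. They also ask how much precision a general argument loses against one designed for a particular distribution. In their test case, the categorical distribution, the loss is at least exponential in $d$.

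The statistic $W_n$ has a long literature of its own. For $d=1$, Chernoff's argument gives $\Pb(W_n\ge x)\le2e^{-x}$; see \cite{Walther}. For larger $d$, results such as \cite{Portnoy,Spokoiny,Maillard} rely on moment or curvature conditions, which are not uniform over the natural parameter space. When $T$ takes finitely many values, two uniform bounds are known.
\begin{itemize}
\item The method of types \cite{Csiszar} multiplies $e^{-x}$ by the number of possible values of $\sum_tT(Y_t)$. This number grows at least like $n^d$.
\item For the categorical family on $d+1$ letters, Agrawal \cite{Agrawal} proved that $\E e^{\lambda W_n}\le(1-\lambda)^{-d}$; see also \cite{Mardia,GR}. This is free of $n$, but for a submodel it replaces $d$ by the number of outcomes minus one. That is $2^p-1$ for an Ising model on $p$ spins.
\end{itemize}
Most recently, Chardon, Pathak and Zhivotovskiy \cite{CPZ} considered the uniform problem for logistic regression with arbitrary real covariates. There the worst case has order $d\log(en/d)$ for $n\ge d\ge3$, so the dependence on $n$ cannot be removed.

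We show that it can be removed whenever the sufficient statistic is bounded and integer-valued, and we determine the worst-case cost of doing so. The main observation is that the method of types still bounds $\E e^{\lambda W_n}$ when the sample size is replaced by a geometric random variable of mean $1/(1-\lambda)$. The resulting bound is at most the Ehrhart series of a polytope, and it involves no derivative of $A$. Integrality cannot simply be dropped: already for $d=3$, no bound on $W_n$ holds over all families with bounded real statistics.

Section \ref{proc} describes the estimator and states the results. The exponential bounds are proved in Section \ref{exp}. Their optimality and the oracle inequality are proved in Section \ref{proofs}. Section \ref{classic} gives the constants for standard models, and Section \ref{cat} returns to the categorical distribution.

\section{Model Selection Procedure}\label{proc}

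\subsection{Penalized maximum-likelihood estimator}

Unless otherwise stated, $T$ takes its values in a finite set $\cT\subset\R^d$, each value having positive probability, and $\theta$ ranges over $\R^d$. The representation need not be minimal. We write $T_t=T(Y_t)$ and
\[
H(k)=\#\{v_1+\dots+v_k:\ v_1,\dots,v_k\in\cT\},\qquad H(0)=1 .
\]
Our main assumption is
\begin{equation}\tag{$\mathbf Z$}
\cT\subset\cP\cap\Z^d,\quad\text{where $\cP$ is a $d$-dimensional polytope with vertices in }\Z^d .
\end{equation}
The normalized volume of $\cP$ is the positive integer $\Delta=d!\,\vol(\cP)$. The letters $c,C$ denote positive absolute constants.

Let $\M_n$ be a collection of partitions of $\{1,\dots,n\}$ into intervals, and let $|m|$ be the number of segments of $m\in\M_n$. The model $\mathcal S_m$ consists of the sequences $u=(\mathcal G(\theta_t))_t$ whose parameter is constant on each segment of $m$. The contrast is
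\[
\gamma(u)=\sum_{t=1}^n\big(A(\theta_t)-\theta_t\cdot T_t\big).
\]
It is bounded below on $\mathcal S_m$, but its infimum need not be attained. We therefore let $(\hat m,\hat s)$ be any measurable pair with $\hat s\in\mathcal S_{\hat m}$ and
\begin{equation}\label{estim}
\gamma(\hat s)+\pen(\hat m)\le\inf_{m\in\M_n}\inf_{u\in\mathcal S_m}\{\gamma(u)+\pen(m)\}+1 .
\end{equation}
We write $K(s,u)$ for the sum over $t$ of the Kullback--Leibler divergences, and $h^2(s,u)=\sum_t\big(1-\int\sqrt{s(t)u(t)}\,\big)$. Recall that $h$ is a distance and that $2h^2\le K$.

\subsection{Main results}

\begin{thrm}\label{main}
Let $Y_1,\dots,Y_n$ be i.i.d.\ with law $\mathcal G(\theta)$, where $\cT$ is finite and $n\ge1$ and $\theta\in\R^d$ are arbitrary. Let $0<\lambda<1$ and $z=1/(2-\lambda)$. Then
\begin{equation}\label{series}
\E\, e^{\lambda W_n}\le(1-z)\sum_{k\ge0}z^kH(k\wedge n).
\end{equation}
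If $(\mathbf Z)$ holds, then
\begin{equation}\label{mgf}
\E\, e^{\lambda W_n}\le\Delta\Big(\frac{2-\lambda}{1-\lambda}\Big)^d,
\end{equation}
and for every $x\ge0$,
\begin{equation}\label{tail}
\Pb(W_n\ge x)\le\Delta\Big(e+\frac{ex}{d}\Big)^de^{-x}.
\end{equation}
\end{thrm}

\begin{rmrk}
Letting $\lambda\to1$ in \eqref{series} gives $\E e^{W_n}\le H(n)$, which is the method of types. Taking $\lambda=1/2$ in \eqref{mgf} gives
\begin{equation}\label{mean}
\E W_n\le2(d\log3+\log\Delta).
\end{equation}
The same bounds hold for the log-likelihood ratio of any composite null hypothesis that contains $\theta$, because that statistic is at most $W_n$.
\end{rmrk}

The next result lets each observation have its own base measure and its own statistic, as in regression with a fixed design. The definition \eqref{defW} extends to this case in the obvious way.

\begin{thrm}\label{regr}
Let $Y_1,\dots,Y_n$ be independent, with densities $h_t(y)\exp[\theta\cdot T_t(y)-A_t(\theta)]$. Let $R\ge1$ be an integer. Assume that each $T_t$ takes its values in a subset of $\Z^d$ of $\ell^1$-diameter at most $R$. Then, for all $n\ge1$, $\theta\in\R^d$ and $x\ge d$,
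\[
\Pb(W_n>x)\le\Big(\frac{CRx}{d}\Big)^{2d}e^{-x}.
\]
In particular, for $0<\delta<1$, $W_n\le C\big(d\log(2R)+\log(1/\delta)\big)$ with probability at least $1-\delta$.
\end{thrm}

For binary statistics, \eqref{mean} has order $d\log d$, whereas Wilks' theorem suggests $d$. The logarithm is necessary, however large the sample is.

\begin{thrm}\label{lower}\leavevmode
\begin{enumerate}
\item[(a)] For all integers $d\ge3$, $n\ge1$ and $M\ge1$,
\[
c\,d\log\big(1+M(n\wedge d)\big)\le\sup\E W_n\le4\,d\log\big(1+M(n\wedge d)\big),
\]
where the supremum is over all families with $\cT\subset\{0,\dots,M\}^d$ and all $\theta$.
\item[(b)] For every sufficiently large $p$, there is a graph on $p$ vertices, with degrees at most $6$, such that the Ising model with free fields and couplings on this graph satisfies
\[
c\,p\log p\le\sup_\theta\E_\theta W_n\le C\,p\log p\qquad\text{for every }n\ge p.
\]
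\item[(c)] For all $d\ge3$ and $n\ge2$, there are families satisfying $(\mathbf Z)$, with $\cP$ the convex hull of $\cT$ and $\Delta$ arbitrarily large, such that for some $\theta$,
\[
\Pb\Big(W_n\ge\Big(1-\frac2d\Big)\log\Delta-\log(d!\,d)\Big)\ge e^{-1}.
\]
\end{enumerate}
\end{thrm}

By (c), the factor $\Delta$ in \eqref{tail} cannot be replaced by $C_d\Delta^\alpha$ with $\alpha<1-2/d$. Since $W_n$ is unchanged when $T$ is rescaled, (c) also shows that no bound holds over all bounded real statistics when $d\ge3$.

We now return to segmentation. The true distributions need not belong to the family.

\begin{thrm}\label{oracle}
Assume $(\mathbf Z)$, and let $Y_1,\dots,Y_n$ be independent with arbitrary laws $s(t)$. Let $(L_m)$ be positive weights and put $\Sigma=\sum_{m\in\M_n}e^{-L_m|m|}$. Suppose that, for some $\lambda\in[1/2,1)$ and all $m\in\M_n$,
\begin{equation}\label{penalty}
\pen(m)\ge\frac{|m|}{\lambda^2}\Big(d\log\frac{2-\lambda}{1-\lambda}+\log\Delta+L_m\Big).
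\end{equation}
Then
\[
\E\,h^2(s,\hat s)\le\frac{1}{\lambda(1-\lambda)}\Big[2\inf_{m\in\M_n}\Big\{\inf_{u\in\mathcal S_m}K(s,u)+\pen(m)\Big\}+1+\log\Sigma\Big].
\]
\end{thrm}

There are at most $(en/k)^k$ partitions with $k$ segments. Hence the weights $L_m=\log(2en/|m|)$ give $\Sigma\le1$, and the choice $\lambda=1/2$ yields the following.

\begin{crllr}
Assume $(\mathbf Z)$, let $\M_n$ contain all partitions into intervals, and take
\[
\pen(m)=4|m|\Big(d\log3+\log\Delta+\log\frac{2en}{|m|}\Big).
\]
Then, for independent observations with arbitrary laws,
\[
\E\,h^2(s,\hat s)\le8\inf_{m}\Big\{\inf_{u\in\mathcal S_m}K(s,u)+\pen(m)\Big\}+4 .
\]
\end{crllr}

\section{Exponential bounds}\label{exp}

Throughout this section, $S=T_1+\dots+T_n$ and $\Lambda(\eta)=\log\E e^{\eta\cdot S}$. With $\eta=\theta'-\theta$, definition \eqref{defW} becomes
\begin{equation}\label{cramer}
W_n=\Lambda^*(S),\qquad\text{where }\Lambda^*(y)=\sup_\eta\{\eta\cdot y-\Lambda(\eta)\}.
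\end{equation}

\subsection{Control of $W_n$ for identically distributed observations}

We shall place all the likelihood ratios, raised to the power $\lambda/2$, inside one ellipsoid of $L^2$. The expected square of their supremum is then bounded by a trace. The ellipsoid comes from the following inequality.

\begin{lmm}\label{one}
Let $r$ be a positive random variable with $\E r=1$, let $0<\lambda<1$, and put $\varphi=r^{\lambda/2}$. Then
\[
(\E\varphi)^2+(2-\lambda)\operatorname{Var}\varphi\le1 .
\]
\end{lmm}

\begin{proof}
Put $a=\E\varphi$ and $b=\E\varphi^2$. Since $\E\varphi^{2/\lambda}=1$, H\"older's inequality between the exponents $1$ and $2/\lambda$ gives $b\le a^{(2-2\lambda)/(2-\lambda)}$. By Bernoulli's inequality,
\[
a^2+(2-\lambda)(b-a^2)\le a^2(b/a^2)^{2-\lambda}=b^{2-\lambda}a^{2\lambda-2}\le1 .\qedhere
\]
\end{proof}

Let $\mu$ be the law of $T_1$. Splitting each factor $L^2(\mu)$ into constants and centered functions gives Hoeffding's orthogonal decomposition \cite{Hoeffding},
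\[
L^2(\mu^{\otimes n})=\bigoplus_{I\subset\{1,\dots,n\}}\mathcal H_I .
\]
Here $\mathcal H_I$ is spanned by the products $\prod_{t\in I}f_t(T_t)$ with $\E f_t(T_t)=0$. Let $\Pi_k$ be the orthogonal projection onto $\bigoplus_{|I|\le k}\mathcal H_I$, so that $\Pi_k$ is the identity for $k\ge n$.

Let $\mathcal V$ be the subspace of functions of $S$. It has the orthonormal basis
\[
e_y=\one_{\{S=y\}}/\sqrt{\Pb(S=y)},
\]
indexed by the possible values $y$ of $S$. Functions of a sum were analysed through this decomposition in \cite{DKS}, for the study of maximal correlation. What we need here is a bound on a rank.

\begin{lmm}\label{rank}
For every $k\ge0$, $\sum_y\|\Pi_ke_y\|^2\le H(k\wedge n)$.
\end{lmm}

\begin{proof}
The sum is the squared Hilbert--Schmidt norm of the restriction of $\Pi_k$ to $\mathcal V$. This restriction is a contraction, so the sum is at most its rank. For $k\ge n$, the rank is $\dim\mathcal V=H(n)$.

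Let $k<n$. For $f\in\mathcal V$, the conditional expectation $\E[f\mid T_1,\dots,T_k]$ is a function of $T_1+\dots+T_k$. It therefore vanishes for all $f$ in a subspace of $\mathcal V$ of codimension at most $H(k)$. Such an $f$ is symmetric in the i.i.d.\ variables $T_t$, so $\E[f\mid T_t,\,t\in I]=0$ whenever $|I|\le k$. Thus $\Pi_kf=0$, and the rank is at most $H(k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $U$ be the positive definite operator that multiplies $\mathcal H_I$ by $z^{|I|}$. Then
\[
U=(1-z)\sum_{k\ge0}z^k\Pi_k .
\]
For $\eta\in\R^d$, put $r(v)=e^{\eta\cdot v}/\E e^{\eta\cdot T_1}$ and $\varphi=r^{\lambda/2}$, and define
\[
f_\eta=\prod_{t=1}^n\varphi(T_t)=\exp\Big[\frac\lambda2\big(\eta\cdot S-\Lambda(\eta)\big)\Big]\in\mathcal V .
\]
The component of $f_\eta$ in $\mathcal H_I$ has squared norm $(\E\varphi)^{2(n-|I|)}(\operatorname{Var}\varphi)^{|I|}$. Since $1/z=2-\lambda$, Lemma \ref{one} gives
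\[
\langle f_\eta,U^{-1}f_\eta\rangle=\big[(\E\varphi)^2+(2-\lambda)\operatorname{Var}\varphi\big]^n\le1 .
\]
By the Cauchy--Schwarz inequality, for every $y$ and $\eta$,
\[
\Pb(S=y)\,e^{\lambda(\eta\cdot y-\Lambda(\eta))}=\langle f_\eta,e_y\rangle^2\le\langle f_\eta,U^{-1}f_\eta\rangle\,\langle e_y,Ue_y\rangle\le\langle e_y,Ue_y\rangle .
\]
Take the supremum over $\eta$, then sum over $y$:
\[
\E e^{\lambda W_n}\le\sum_y\langle e_y,Ue_y\rangle=(1-z)\sum_{k\ge0}z^k\sum_y\|\Pi_ke_y\|^2 .
\]
Lemma \ref{rank} now gives \eqref{series}.

Under $(\mathbf Z)$ we have $H(k\wedge n)\le H(k)\le\#(k\cP\cap\Z^d)$. The theorems of Ehrhart and Stanley (\cite{Stanley}; see \cite[Chapter 3]{BR}) state that, for $0\le z<1$,
\[
\sum_{k\ge0}\#(k\cP\cap\Z^d)\,z^k=\frac{h^*(z)}{(1-z)^{d+1}},
\]
where $h^*$ is a polynomial with nonnegative coefficients and $h^*(1)=\Delta$. The right side of \eqref{series} is thus at most $\Delta(1-z)^{-d}$, which is \eqref{mgf}.

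For $x>d$, Markov's inequality with $\lambda=1-d/x$ gives \eqref{tail}. For $x\le d$, the right side of \eqref{tail} is at least $1$.
\end{proof}

\subsection{Exponential bound for independent observations}

We now work under the assumptions of Theorem \ref{regr}. Lemma \ref{rank} used symmetry and is no longer available. Instead, we bound the number of points in a level set of $\Lambda^*$ and the probability of each of them. Let
\[
\Gamma=\operatorname{Cov}(S),\qquad D=\det(\mathrm{Id}+\Gamma/R^2)^{1/2}.
\]
The two bounds will depend on $n$ only through $D$, which cancels in their product. The first lemma follows the Fourier method of Esseen \cite{Esseen} and Hal\'asz \cite{Halasz}.

\begin{lmm}\label{anti}
For every $y\in\Z^d$, $\Pb(S=y)\le(2\pi e)^{d/2}/D$.
\end{lmm}

\begin{proof}
Let $V_t$ be the difference of two independent copies of $T_t$, and define $\psi\ge0$ by $\psi(\xi)^2=\sum_t\E\sin^2(\pi\xi\cdot V_t)$. Since $|\E e^{2\pi i\xi\cdot T_t}|^2=1-2\E\sin^2(\pi\xi\cdot V_t)$, Fourier inversion gives
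\[
\Pb(S=y)\le\int_{[0,1]^d}e^{-\psi(\xi)^2}\,d\xi .
\]
By Minkowski's inequality, $\psi(\xi-\xi')\le\psi(\xi)+\psi(\xi')$. If $\|\zeta\|_\infty\le1/(2R)$, then $|\zeta\cdot V_t|\le1/2$, so
\[
\psi(\zeta)^2\ge4\sum_t\E(\zeta\cdot V_t)^2=8\,\zeta^\top\Gamma\zeta .
\]
Divide $[0,1]^d$ into $(2R)^d$ closed cubes of side $1/(2R)$. On one of them, let $\xi_0$ minimize $\psi$, and write $\zeta=\xi-\xi_0$. For $\xi$ in this cube,
\[
\psi(\xi)^2\ge\tfrac14\psi(\zeta)^2\ge2\zeta^\top\Gamma\zeta\ge2\zeta^\top(\Gamma+R^2\,\mathrm{Id})\zeta-d/2 .
\]
The integral over the cube is therefore at most $(\pi e/2)^{d/2}R^{-d}/D$. Summing over the cubes proves the claim.
\end{proof}

\begin{lmm}\label{point}
If $x\ge d$, $y\in\Z^d$ and $\Lambda^*(y)\le x$, then
\[
e^{\Lambda^*(y)}\,\Pb(S=y)\le(8\pi ex/d)^{d/2}/D .
\]
\end{lmm}

\begin{proof}
For $\epsilon>0$, let $\eta$ maximize $\eta\cdot y-\Lambda(\eta)-\epsilon|\eta|^2/2$. Let $\mathbb Q$ have density $e^{\eta\cdot S-\Lambda(\eta)}$ with respect to $\Pb$. Since $\nabla\Lambda(\eta)=y-\epsilon\eta$,
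\[
K(\mathbb Q,\Pb)=\eta\cdot y-\Lambda(\eta)-\epsilon|\eta|^2\le x .
\]
Under $\mathbb Q$ the $T_t$ remain independent and have the same supports. Let $\mu_t$ and $q_t$ be their laws under $\Pb$ and $\mathbb Q$. Let $c_t$ be the mean of $q_t$, and let $\Gamma'$ be the covariance of $S$ under $\mathbb Q$. From $\mu_t\le2q_t+2(\sqrt{\mu_t}-\sqrt{q_t})^2$ we get, in the order of symmetric matrices,
\[
\Gamma\le\sum_{t,v}\mu_t(v)(v-c_t)(v-c_t)^\top\le2\Gamma'+2B,
\]
where
\[
B=\sum_{t,v}\big(\sqrt{\mu_t(v)}-\sqrt{q_t(v)}\big)^2(v-c_t)(v-c_t)^\top .
\]
As $|v-c_t|\le R$ on the support of $\mu_t$, we have $\tr B\le R^2K(\mathbb Q,\Pb)\le R^2x$.

For symmetric matrices $F\ge\mathrm{Id}$ and $G\ge0$, the arithmetic--geometric mean inequality gives $\det(F+G)\le(1+\tr G/d)^d\det F$. Hence
\[
D^2\le2^d(1+x/d)^d\det(\mathrm{Id}+\Gamma'/R^2)\le(4x/d)^d\det(\mathrm{Id}+\Gamma'/R^2).
\]
Applying Lemma \ref{anti} under $\mathbb Q$, we obtain
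\[
e^{\eta\cdot y-\Lambda(\eta)}\,\Pb(S=y)=\mathbb Q(S=y)\le(8\pi ex/d)^{d/2}/D .
\]
Finally, $\eta\cdot y-\Lambda(\eta)\to\Lambda^*(y)$ as $\epsilon\to0$.
\end{proof}

\begin{lmm}\label{count}
If $x\ge d$, then
\[
\#\{y\in\Z^d:\Lambda^*(y)\le x\}\le(4eRx/d)^d\,(32\pi ex/d)^{d/2}R^dD .
\]
\end{lmm}

\begin{proof}
If $\|\eta\|_\infty\le1/R$, then $|\eta\cdot(T_t-\E T_t)|\le1$. Since $e^w\le1+w+w^2$ for $|w|\le1$, we have $\Lambda(\eta)\le\eta\cdot\E S+\eta^\top\Gamma\eta$ on this cube. By Fenchel duality,
\[
\Lambda^*(y)\ge\min\big\{|a|^2/4+\|b\|_1/R:\ y=\E S+\Gamma^{1/2}a+b\big\}.
\]
So each $y$ to be counted has such a decomposition with $|a|\le2\sqrt x$ and $\|b\|_1\le Rx$.

Round the coordinates of $b$ towards zero, to get $b'\in\Z^d$. The number of possible $b'$ is at most $2^d\binom{\lfloor Rx\rfloor+d}{d}\le(4eRx/d)^d$. Let $\mathbb B$ be the Euclidean unit ball. For fixed $b'$, the unit cubes centered at the corresponding points $y$ lie in one translate of
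\[
2\sqrt x\,\Gamma^{1/2}\mathbb B+\tfrac32\sqrt d\,\mathbb B\ \subset\ 4\sqrt x\,(\Gamma+R^2\,\mathrm{Id})^{1/2}\mathbb B .
\]
Since $\vol(\mathbb B)\le(2\pi e/d)^{d/2}$, the last set has volume at most $(32\pi ex/d)^{d/2}R^dD$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{regr}]
Lemmas \ref{point} and \ref{count} give, for $x\ge d$,
\[
\E\big[e^{W_n}\one_{\{W_n\le x\}}\big]\le(39Rx/d)^{2d}.
\]
We apply this at the levels $x+i$ and use $1+i/x\le4e^{i/(4d)}$:
\[
\Pb(W_n>x)\le\sum_{i\ge1}e^{-(x+i-1)}\Big(\frac{39R(x+i)}d\Big)^{2d}\le e^{-x}\Big(\frac{156Rx}d\Big)^{2d}\sum_{i\ge1}e^{1-i/2}.
\]
This is the first claim. The second follows from $(x/d)^{2d}\le4^{2d}e^{x/2}$.
\end{proof}

\section{Proof of the lower bounds and of the oracle inequality}\label{proofs}

\subsection{Proof of Theorem \ref{lower}}

A finitely supported law $\mu$ on $\R^d$ is the member $\theta=0$ of the exponential family that it generates. Let $w_n(\mu)$ be the corresponding value of $\E W_n$. Three properties follow from \eqref{cramer}.
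\begin{itemize}
\item[(i)] Replacing $\mu$ by a linear image does not increase $w_n$, since this restricts the supremum to a subspace.
\item[(ii)] $w_n(\mu\otimes\mu')=w_n(\mu)+w_n(\mu')$.
\item[(iii)] $w_n$ is lower semicontinuous on the laws carried by a given finite set. Indeed, for each $y$, $\Lambda^*(y)$ is nonnegative and is a supremum of continuous functions of $\mu$.
\end{itemize}

\subsubsection{Upper bounds}
In (a), Jensen's inequality and $\E e^{W_n}\le H(n)$ give $\E W_n\le d\log(1+Mn)$. With $\cP=[0,M]^d$, inequality \eqref{mean} gives
\[
\E W_n\le2d\log(3Md)\le4d\log(1+Md).
\]
The upper bound in (b) follows, since that model has at most $4p$ binary statistics.

\subsubsection{Rare outcomes in convex position}

\begin{lmm}\label{cone}
Let $F\subset\Z^r$ consist of $N$ points, each a vertex of their convex hull, and let $1\le j\le n$. Define a law $\mu$ on $(\Z^{1+r})^j$ as follows. For each of the $j$ blocks and each $v\in F$, give mass $1/(nN)$ to the vector equal to $(1,v)$ in that block and to zero elsewhere. Give the remaining mass to the origin.

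Then $W_n\ge G\log N$, where $G$ is the number of blocks that the sample visits exactly once. Each block has this property with probability at least $1/e$. In particular, $w_n(\mu)\ge(j/e)\log N$.
\end{lmm}

\begin{proof}
Consider a block visited exactly once, at $(1,v)$. Choose an affine function $f$ with $f(v)=0$ and $f<0$ on $F\setminus\{v\}$. In this block, choose $\eta$ so that $\eta\cdot(1,v')=\log N+\rho f(v')$ for all $v'$. Do this for every such block, and put $\eta=0$ in the others.

Then $\eta\cdot S=G\log N$. As $\rho\to\infty$, the contribution of each block to $\E e^{\eta\cdot T_1}$ tends to $1/n$, so $\Lambda(\eta)\to0$. Finally, a given block is visited exactly once with probability $(1-1/n)^{n-1}\ge1/e$.
\end{proof}

To prove (c), take $j=1$ and $F=\{(y,|y|^2):y\in\{0,\dots,q\}^{d-2}\}$, with $q\ge2$. The convex hull of the support is $d$-dimensional, and it lies in $[0,1]\times[0,q]^{d-2}\times[0,dq^2]$. Thus $\Delta\le d!\,d\,q^d$, and $\Delta\to\infty$ as $q\to\infty$. Since $\log N\ge(d-2)\log q$, Lemma \ref{cone} gives (c).

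For (a), take $j=1$ and $F=\{(y,y^2):y=0,\dots,\lfloor\sqrt M\rfloor\}$, so that $N^2\ge M+1$. Form the product of $\lfloor d/3\rfloor$ copies of this law, and pad it with zero coordinates. By (ii),
\begin{equation}\label{lowM}
\sup\E W_n\ge c\,d\log(1+M).
\end{equation}

\subsubsection{Binary statistics}
It remains to obtain the term $d\log(n\wedge d)$ with $M=1$. We encode $j$ blocks, each carrying integers as large as a power of $j$, in only $O(j)$ binary coordinates. The encoding is adapted from Lindstr\"om's construction for the coin-weighing problem \cite{Lindstrom}.

Let $k=2l+1$ with $l\ge1$. Let $\mathcal A$ be the set of subsets of $\{1,\dots,3k\}$ of size $k$, and let $\mathcal B$ be the set of those of size at most $k$. Put $j=j_k=|\mathcal A|=\binom{3k}k$. Then
\[
2^k\le j\le8^k,\qquad|\mathcal B|\le2j,\qquad j_{k+2}\le49j_k .
\]
Order subsets lexicographically by their indicator vectors. For $a\in\mathcal A$ and an integer $0\le i<2^{k-1}$, define $X(a,i)\in\{0,1\}^{\mathcal B}$ by
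\[
X(a,i)_b=\one\{b\cap a\text{ is one of the first $i$ subsets of $a$ of even size}\}.
\]
For $a'\in\mathcal A$, we claim that
\begin{equation}\label{mobius}
\sum_{b\subset a'}(-1)^{|b|}X(a,i)_b=i\,\one_{\{a'=a\}} .
\end{equation}
This is clear when $a'=a$. Otherwise, pick an element of $a'\setminus a$. Adding it to $b$, or removing it, changes the sign and leaves $b\cap a$ unchanged. The terms therefore cancel in pairs.

Assume $j\le n$. Let $a$ be uniform on $\mathcal A$, let $y$ be uniform on $\{0,\dots,2^l-1\}$, and let $\varepsilon$ be Bernoulli with mean $j/n$, all independent. Let $\nu$ be the law of
\begin{equation}\label{binary}
\varepsilon\,\big(X(a,1),\,X(a,y),\,X(a,y^2)\big),
\end{equation}
a binary vector of dimension at most $6j$. By \eqref{mobius}, a linear image of $\nu$ is the law of Lemma \ref{cone} with $j$ blocks and $F=\{(y,y^2):0\le y<2^l\}$. Hence, by (i),
\begin{equation}\label{lowbin}
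w_n(\nu)\ge\frac je\,l\log2\ge\frac{j\log j}{9e}.
\end{equation}

Let $n'=\min(n,d/6)$. If $n'\ge j_3=84$, choose the largest odd $k$ with $j_k\le n'$, so that $j\ge\max(84,n'/49)$. The product of $\lfloor d/(6j)\rfloor$ copies of $\nu$ then gives $\sup\E W_n\ge c\,d\log(n\wedge d)$. If $n'<84$, the same bound follows from \eqref{lowM}. Together with \eqref{lowM}, this proves (a).

\subsubsection{Ising models}
We write spins as $\sigma_i\in\{0,1\}$. The sufficient statistic consists of the $\sigma_i$ and of the products $\sigma_i\sigma_{i'}$ along the edges.

We first show that \eqref{binary} can be computed by a Boolean circuit with $O(j)$ gates. The inputs are $\varepsilon$, the $3k$ bits of $a$ and the $l$ bits of $y$.

For $i\in\{1,y,y^2\}$, let $\tau$ be the $(i+1)$th subset of $a$ of even size. Its bits on the first $k-1$ elements of $a$ are the binary digits of $i$, and its last bit is determined by parity. Computing these three sets, and testing whether $|a|=k$, takes a number of gates polynomial in $k$. This is $O(j)$.

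Now $X(a,i)_b=1$ exactly when $b\cap a$ has even size and precedes $\tau$. To decide this, read the bits of $b$ in order. Keep in memory the parity of $b\cap a$ so far, and the result ($<$, $=$ or $>$) of its comparison with $\tau$ so far. Each update uses a bounded number of gates, and sets $b$ with a common prefix share the corresponding updates. The number of prefixes is
\[
\sum_{q=0}^{3k}\sum_{r\le k}\binom qr=\sum_{r\le k}\binom{3k+1}{r+1}\le6j .
\]
Multiplying the results by $\varepsilon$ takes at most $6j$ more gates. At the cost of a constant factor, we may use only AND and NOT gates and let each wire feed at most two gates. The circuit then has at most $C_0j$ wires, for an absolute constant $C_0\ge2$.

We next use the standard encoding of a circuit by ground states; see for instance \cite{Biamonte}. Attach one spin to each wire. Give the gates $\sigma_3=\sigma_1\sigma_2$ and $\sigma_2=1-\sigma_1$ the respective energies
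\[
\sigma_1\sigma_2-2\sigma_1\sigma_3-2\sigma_2\sigma_3+3\sigma_3
\qquad\text{and}\qquad
2\sigma_1\sigma_2-\sigma_1-\sigma_2+1 .
\]
Each is zero when the gate is satisfied and at least $1$ otherwise. Add the energy $1-\sigma$ for the wire that tests $|a|=k$, and call the total $\mathcal E$. Each spin belongs to at most three gates, so the interaction graph has degrees at most $6$. The graph does not depend on $n$.

The configurations with $\mathcal E=0$ correspond one-to-one to the triples $(\varepsilon,a,y)$ with $a\in\mathcal A$. For $n>j$, consider the Ising law proportional to
\[
\exp\Big(-\beta\,\mathcal E+\varepsilon\log\frac j{n-j}\Big).
\]
As $\beta\to\infty$, the law of the spins carrying \eqref{binary} converges to $\nu$. By (i), (iii) and \eqref{lowbin},
\[
\sup_\theta\E_\theta W_n\ge\frac{j\log j}{9e}.
\]
Given a large $p$, take the largest odd $k$ with $C_0j_k\le p$, and add isolated vertices until there are $p$. Then $p/(49C_0)\le j<p\le n$, which proves (b). \qed

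\subsection{Proof of Theorem \ref{oracle}}

Once \eqref{mgf} is available, the proof combines two familiar devices. One is a R\'enyi divergence identity, as in \cite{Zhang}. The other is a change of measure from a point of the model to the true distribution. Fix $m\in\M_n$ and $u=(\mathcal G(\theta_t))_t\in\mathcal S_m$, and let $\kappa$ be the logarithm of the right side of \eqref{mgf}.

\subsubsection{A deterministic inequality}
For $m'\in\M_n$, let $m\vee m'$ be the common refinement of $m$ and $m'$. It has at most $|m|+|m'|$ segments. Put
\[
W(m')=\sup_{w\in\mathcal S_{m\vee m'}}\{\gamma(u)-\gamma(w)\}.
\]
Let $v\in\mathcal S_{m'}$ have parameters $\theta'_t$, and let $w\in\mathcal S_{m\vee m'}$ have parameters $(1-\lambda)\theta_t+\lambda\theta'_t$. Then
\[
\gamma(u)-\gamma(w)=\lambda\big(\gamma(u)-\gamma(v)\big)-\sum_t\log\int g_{\theta_t}^{1-\lambda}g_{\theta'_t}^{\lambda}.
\]
For $\lambda\ge1/2$, H\"older's inequality bounds each integral by $\big(\int\sqrt{g_{\theta_t}g_{\theta'_t}}\,\big)^{2(1-\lambda)}$. Hence
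\[
W(m')\ge\lambda\big(\gamma(u)-\gamma(v)\big)+2(1-\lambda)h^2(u,v).
\]
Taking $(m',v)=(\hat m,\hat s)$ and using \eqref{estim}, we obtain
\begin{equation}\label{basic}
2(1-\lambda)h^2(u,\hat s)\le W(\hat m)-\lambda\pen(\hat m)+\lambda\big(\pen(m)+1\big).
\end{equation}

\subsubsection{Control of the loss under $u$}
If the observations have law $u$, then $W(m')$ is a sum of independent statistics of the form \eqref{defW}, one for each segment of $m\vee m'$. Theorem \ref{main} applies to every length and every parameter, so
\[
\E_u\,e^{\lambda W(m')}\le e^{\kappa(|m|+|m'|)} .
\]
Multiply \eqref{basic} by $\lambda$, exponentiate, and bound the term indexed by $\hat m$ by the sum over all $m'$. By \eqref{penalty},
\begin{align*}
\E_u\,e^{2\lambda(1-\lambda)h^2(u,\hat s)}
&\le e^{\lambda^2(\pen(m)+1)+\kappa|m|}\sum_{m'\in\M_n}e^{\kappa|m'|-\lambda^2\pen(m')}\\
&\le\Sigma\,e^{2\pen(m)+1}.
\end{align*}

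\subsubsection{Control of the loss under $s$}
The entropy inequality $\E_sZ\le K(s,u)+\log\E_ue^Z$ gives
\[
2\lambda(1-\lambda)\,\E_s\,h^2(u,\hat s)\le K(s,u)+2\pen(m)+1+\log\Sigma .
\]
Moreover, $h^2(s,\hat s)\le2h^2(s,u)+2h^2(u,\hat s)\le K(s,u)+2h^2(u,\hat s)$. Combining the two bounds and taking the infimum over $u$ and $m$ completes the proof. \qed

\section{Characteristics of classic models}\label{classic}

Table \ref{table} lists admissible polytopes for some common families, with $\mathsf S_d=\{v\in\R_+^d:\sum_iv_i\le1\}$. The entries hold for any base density $h_0$, so fixed offsets and structural zeros are allowed. For hierarchical log-linear models we use indicator coding with a reference level. Each term of the model, whether a main effect or an interaction, then contributes at most one nonzero coordinate to $T$.

\begin{table}[h]
\centering\footnotesize
\renewcommand{\arraystretch}{1.4}
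\begin{tabular}{l|c|c|c}
Family & $\cP$ & $\Delta$ & Bound on $\E W_n$\\ \hline
Categorical, $d+1$ letters & $\mathsf S_d$ & $1$ & $2d\log3$\\
Row and column effects, $I\times J$ table & $\mathsf S_{I-1}\times\mathsf S_{J-1}$ & $\binom{d}{I-1}$ & $2d\log6$\\
Hierarchical log-linear, $g$ terms & $g\,\mathsf S_d$ & $g^d$ & $2d\log(3g)$\\
Ising, any graph & $[0,1]^d$ & $d!$ & $2d\log(3d)$\\
Random graph, $d$ subgraph counts $\le M$ & $[0,M]^d$ & $d!\,M^d$ & $2d\log(3dM)$
\end{tabular}
\medskip
\caption{Constants in Theorem \ref{main}, valid for all $n$ and $\theta$.}\label{table}
\end{table}

For example, the model without three-way interaction in a three-way table has $g=6$. Its log-likelihood ratio has mean at most $6d$, whatever the format of the table, the cell probabilities and the sample size.

\emph{Poisson log-linear models.} Consider finitely many independent Poisson counts with means $\omega_i=\omega_i^0e^{\theta\cdot v_i}$, where $v_i\in\Z^d$. Then \eqref{mgf} and \eqref{tail} hold as soon as $\cP$ contains the $v_i$ and the origin. To see this, apply Theorem \ref{main} to $n$ draws that equal $v_i$ with probability $\omega_i/n$ and are zero otherwise. As $n\to\infty$, both $\Pb(S=y)$ and $\Lambda(\eta)$ converge to their Poisson counterparts. The claim follows from \eqref{cramer} and Fatou's lemma.

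\emph{Regression and paired comparisons.} In logistic regression with covariates $x_t\in\Z^d$, Theorem \ref{regr} applies whenever $\|x_t\|_1\le R$ for all $t$. It gives the order $d\log(2R)$ for every $n$, in place of the order $d\log(en/d)$ for real covariates \cite{CPZ}. The Bradley--Terry model, the Rasch model and the $\beta$-model all have $R=2$. For these, $W_n\le C(d+\log(1/\delta))$ with probability at least $1-\delta$, for every pattern of observed pairs and every parameter.

\section{Particular case of categorical variables}\label{cat}

We can now repeat the comparison between general and direct arguments made in \cite[Section 6]{CL}. With $d+1$ letters, both arguments in that paper require the probabilities to be bounded away from zero. Both also require segments of length at least of order $\log^2n$. The direct argument gives a penalty of order $(d+1)|m|(1+4\sqrt{L_m})^2$. The constant in the general argument involves in addition the smallest probability raised to the power $-(d+1)$.

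In our setting $\Delta=1$, and the general bound \eqref{tail} reads
\[
\Pb(W_n\ge x)\le\big(e(x+d)/d\big)^de^{-x}.
\]
Agrawal's direct argument \cite{Agrawal} gives $(ex/d)^de^{-x}$ for $x>d$. Relative to that bound, the only loss is the replacement of $x$ by $x+d$ in the polynomial factor.

Theorem \ref{oracle} then allows the penalty
\[
\pen(m)=\lambda^{-2}|m|\Big(d\log\frac{2-\lambda}{1-\lambda}+L_m\Big).
\]
The dimension and the weight $L_m$ are now added instead of multiplied, and the coefficient of $L_m$ can be taken arbitrarily close to $1$. Segments may have length one, and letters may have probability zero.

\section{Conclusion}

For exponential families with bounded integer statistics, the likelihood gained by fitting noise can be bounded uniformly in the sample size and in the parameter. For i.i.d.\ observations, the bound depends only on the dimension and on the volume of a lattice polytope. It has the order $d$ of Wilks' theorem for log-linear models with a bounded number of terms. For general binary statistics it has order $d\log d$, and sparse Ising models show that this cannot be improved.

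Three limitations remain. The optimality in Theorem \ref{lower} concerns worst cases, and for a given family $\Delta$ may be pessimistic, as it is when $d=1$. The polynomial factor in \eqref{tail} has degree $d$, against $d/2-1$ for the chi-square tail, and we do not claim that this degree is optimal. Finally, as in \cite{CL}, the oracle inequality controls a Hellinger loss by a Kullback--Leibler bias.

\end{document}
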